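# A short proof of a corrected limit theorem for profile quadratic inference functions with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Huang and Tsai (2016) stated that their profile quadratic inference function estimator in a generalized semiparametric model is consistent and asymptotically normal. We show that this theorem is false as stated, and we give a short proof of a corrected version for the same model, criteria, spline orders and range of knot numbers. The corrected theorem concerns minimizers near the true parameter and assumes explicit boundedness, moment, link smoothness and nonsingularity conditions. It contains a bias term and a sandwich variance, and it follows from one linearization of the joint score. Under an additional orthogonality condition, the published form of the limit is recovered, with a missing inverse restored and the design matrix corrected. Under a smooth covariate distribution, the bias is negligible for any number of basis matrices.

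**Keywords** Quadratic inference function · Partially linear single-index model · Profile estimator · Repeated measurements · Varying coefficient model · B-splines

## 1 Introduction

Regression with repeated measurements often has to accommodate discrete responses, nonlinear effects and coefficients that change over time. The generalized partially linear single-index model (Carroll et al. 1997) handles the first two features, and the varying coefficient model (Hastie and Tibshirani 1993) handles the third. Ma, Huang and Tsai (2016), hereafter MHT, combined the two models. They fitted the result by minimizing two nested quadratic inference functions (QIF; Qu et al. 2000), first over spline coefficients and then over regression parameters. Their main result, Theorem 1, asserts consistency and asymptotic normality of the parametric estimator.

Several neighboring estimators have been analyzed. The QIF was applied to varying coefficient models by Qu and Li (2006), and to partially linear single-index models by Lai et al. (2013) and Ma et al. (2014). For a single working covariance, Cheng et al. (2014) treated spline estimating equations in partially linear additive models. Zhang et al. (2026) treated local roots of profile equations in single-index models with undersmoothed splines. For the nested estimator in the combined model, we know of no proof other than that of MHT.

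Their theorem cannot be proved as it stands. Apart from a missing inverse in its normalizing matrix, it has four defects, each of which we exhibit under its hypotheses.

1. The spline bias can dominate $n^{-1/2}$.
2. The index covariates must be multiplied by the derivative of the index function before they are projected, not afterwards.
3. With several basis matrices, the first stage can change the limiting variance.
4. A global minimizer need not be consistent.

We therefore prove a corrected theorem for local minimizers, under Conditions (A1)–(A5) of the Appendix. These add boundedness, moment, link smoothness and nonsingularity requirements to the conditions of MHT. The smoothness of the unknown functions, the spline order and the range of knot numbers are unchanged.

The proof linearizes the joint score of all parameters once, and reads off both stages from that expansion. The two knot conditions of MHT say precisely that its quadratic remainder is $o(n^{-1/2})$. In contrast to their argument, we need no preliminary consistency proofs and no uniform rates for the estimated functions or their derivatives. The second-stage criterion is never differentiated.

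Several ideas are borrowed. Comparing criterion values in place of derivatives is due to Pakes and Pollard (1989). The first-stage adjustment is of the type studied by Newey (1994). Bounding the bias by a product of two approximation errors goes back at least to Donald and Newey (1994). Our supplementary Theorem 2 obtains smoothness from an integral equation, as in Cheng et al. (2014), and uses Aubin–Nitsche duality (see Ciarlet 1978).

Section 2 gives the model, and Sect. 3 gives the estimator and the results. Section 4 contains the counterexamples and Sect. 5 a brief discussion. Conditions and proofs are in the Appendix.

## 2 The generalized semiparametric model

We observe $n$ independent and identically distributed subjects, each measured $m$ times, with $m$ fixed. We omit the subject index and write $E_n$ for the average over subjects. A subject has response $Y\in\mathbb R^m$ and covariates $\mathcal C=(X_j,Z_j,T_j)_{j\le m}$, where $X_j\in\mathbb R^p$, $Z_j\in\mathbb R^d$ and $T_j\in\mathbb R$. For a known inverse link $\mu$, the model is $E(Y_j\mid\mathcal C)=\mu(\eta_j^0)$ with

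$$
\eta_j^0=g(U_j)+\sum_{l=1}^{d_1}\alpha_l(T_j)Z_{j,l}+\sum_{l=d_1+1}^{d}\alpha_l^0Z_{j,l},\qquad U_j=X_j^{\mathrm T}\beta^0. \tag{1}
$$

The vector $\beta^0$ has unit length and a positive first entry. The free parameter is therefore $\theta=(\beta_2,\dots,\beta_p,\alpha^{\mathrm T})^{\mathrm T}$, where $\alpha=(\alpha_{d_1+1},\dots,\alpha_d)^{\mathrm T}$. Let $J(\theta)$ be the Jacobian of $\beta$ with respect to $(\beta_2,\dots,\beta_p)$, and put $J^0=J(\theta^0)$.

Split $Z_j$ into its first $d_1$ entries $Z_j^{(1)}$ and the rest $Z_j^{(2)}$. Stacking over $j$ gives $\eta^0=f^0+Z^{(2)}\alpha^0$. Here $f^0$ belongs to the space $\mathcal F$ of random vectors

$$
\Big(f_0(U_j)+\sum_{l\le d_1}f_l(T_j)Z_{j,l}\Big)_{j\le m}
$$

with square integrable component functions $f_l$. Finally, let $\varepsilon=Y-\mu(\eta^0)$ and $V=\operatorname{var}(\varepsilon\mid\mathcal C)$.

## 3 Parameter estimates

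### 3.1 The spline approximation

Suppose that $g$ and the $\alpha_l(\cdot)$ have $r\ge2$ continuous derivatives. Let $B_1(u)$ and $B_2(t)$ be B-spline bases of order $q\ge r$ with $N$ interior knots on the supports of $U_j$ and $T_j$. We multiply them by $\sqrt N$, which does not affect the estimator, and continue the end pieces as polynomials beyond the supports.

Let $Q(\theta)$ be the matrix whose $j$th row is

$$
\big(B_1(X_j^{\mathrm T}\beta)^{\mathrm T},\ Z_{j,1}B_2(T_j)^{\mathrm T},\dots,Z_{j,d_1}B_2(T_j)^{\mathrm T}\big).
$$

For $\omega=(\theta,\gamma)$, the approximate predictor is $\eta(\omega)=Q(\theta)\gamma+Z^{(2)}\alpha$. Fix coefficients $\gamma^0$ whose splines approximate $g$ and the $\alpha_l(\cdot)$ uniformly to order $N^{-r}$.

Put $\delta=(N/n)^{1/2}+N^{-r}$. The knot conditions of MHT are

$$
N^4/n\to0\ \text{ and }\ nN^{2-4r}\to0,\qquad\text{or equivalently}\qquad N\delta^2=o(n^{-1/2}). \tag{2}
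$$

They imply $N\delta\to0$. Choose any sequences with $\delta\ll a_n\ll c_n\ll N^{-1}$, where $\ll$ means that the ratio tends to zero, and set

$$
\mathcal N=\{\omega:\ |\theta-\theta^0|\le a_n,\ |\gamma-\gamma^0|\le c_n\}. \tag{3}
$$

### 3.2 The profile QIF estimator

Let $M_1=I,M_2,\dots,M_\kappa$ be the symmetric basis matrices. Let $A$ be the diagonal matrix of marginal variances, which may be evaluated at the current predictor. Define

$$
\Delta=\operatorname{diag}\{\mu'(\eta_j)\},\qquad \Lambda_k=A^{-1/2}M_kA^{-1/2},\qquad s_k(\eta)=\Delta\Lambda_k\{Y-\mu(\eta)\}.
$$

The symbol $(\cdot)_k$ denotes vertical stacking over $k\le\kappa$. Up to a factor $n$, the QIF of an estimating function $y$ is

$$
\mathcal Q(y)=(E_ny)^{\mathrm T}(E_nyy^{\mathrm T})^{-1}(E_ny), \tag{4}
$$

with the Moore–Penrose inverse used in case of singularity.

In the first stage, $\tilde\gamma(\theta)$ minimizes $\mathcal Q\{\phi(\theta,\gamma)\}$ over $|\gamma-\gamma^0|\le c_n$, where

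$$
\phi(\omega)=\big(Q(\theta)^{\mathrm T}s_k\{\eta(\omega)\}\big)_k.
$$

Let $\hat\eta(\theta)=\eta\{\theta,\tilde\gamma(\theta)\}$ and $\hat D(\theta)=\partial\hat\eta(\theta)/\partial\theta^{\mathrm T}$. In the second stage, $\hat\theta$ minimizes $\mathcal Q\{\psi(\theta)\}$ over $|\theta-\theta^0|\le a_n$, exactly or to within $o_p(1/n)$, where

$$
\psi(\theta)=\big(\hat D(\theta)^{\mathrm T}s_k\{\hat\eta(\theta)\}\big)_k.
$$

If $q=2$ and an observed index lies on a knot, $\hat D$ is defined by implicit differentiation with right derivatives of the splines.

### 3.3 Asymptotic properties

From now on $\Delta$ and $\Lambda_k$ are evaluated at $\eta^0$. Write

$$
Q=Q(\theta^0),\qquad s_k^0=\Delta\Lambda_k\varepsilon,\qquad K_k=\Delta\Lambda_k\Delta,
$$

and let $G$ have rows $(g'(U_j)X_j^{\mathrm T}J^0,\ Z_j^{(2)\mathrm T})$. The dependence of population quantities on $N$ is suppressed.

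The first stage is described by

$$
\phi^0=(Q^{\mathrm T}s_k^0)_k,\quad \Xi=E\phi^0\phi^{0\mathrm T},\quad \Omega=(EQ^{\mathrm T}K_kQ)_k,\quad \Omega^-=(\Omega^{\mathrm T}\Xi^{-1}\Omega)^{-1}\Omega^{\mathrm T}\Xi^{-1}.
$$

It assigns to a random matrix $F$ with $m$ rows the spline coefficients and residual

$$
\Pi F=\Omega^-(EQ^{\mathrm T}K_kF)_k,\qquad F^\perp=F-Q\,\Pi F. \tag{5}
$$

Note that $\Pi Q=I$, so $Q^\perp=0$.

The second stage is described by $D=G^\perp$ and

$$
\psi^0=(D^{\mathrm T}s_k^0)_k,\quad \Psi=E\psi^0\psi^{0\mathrm T},\quad \dot\psi=(ED^{\mathrm T}K_kD)_k,\quad \Phi=(ED^{\mathrm T}K_kQ)_k.
$$

With $\Sigma=\dot\psi^{\mathrm T}\Psi^{-1}\dot\psi$ and $L=\Sigma^{-1}\dot\psi^{\mathrm T}\Psi^{-1}$, define

$$
\zeta=L(\psi^0-\Phi\Omega^-\phi^0),\qquad S=E\zeta\zeta^{\mathrm T},\qquad b=(ED^{\mathrm T}K_kf^{0\perp})_k. \tag{6}
$$

**Theorem 1** *Assume* (2) *and Conditions* (A1)–(A5) *in the Appendix. With probability tending to one, $\tilde\gamma(\theta)$ is unique for all $|\theta-\theta^0|\le a_n$, and the minimizers of both stages are interior. Moreover, $|b|=O(N^{-r})$ and*

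$$
\hat\theta-\theta^0=E_n\zeta+Lb+o_p(n^{-1/2}+|b|). \tag{7}
$$

*The eigenvalues of $S$ are bounded away from zero and infinity. If $\sqrt n\,b\to0$, and in particular if $nN^{-2r}\to0$, then*

$$
\sqrt n\,S^{-1/2}(\hat\theta-\theta^0)\to N(0,I)\quad\text{in distribution}. \tag{8}
$$

Since the minimizers are interior, the constraints in (3) only select a consistent local solution of the unconstrained problem.

In their display (33), MHT treat the projected design as orthogonal to $\mathcal F$ under every weight $K_k$. Condition (A6) makes this assumption explicit, together with the smoothness it requires, and it yields the published form of the limit.

**Corollary 1** *Under* (2) *and Conditions* (A1)–(A6),

$$
\sqrt n\,\Sigma^{1/2}(\hat\theta-\theta^0)\to N(0,I)\quad\text{in distribution}. \tag{9}
$$

MHT print $\Psi$ in place of $\Psi^{-1}$ in $\Sigma$, although their proof uses the inverse. They also use, in place of $D$, a matrix whose population form is

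$$
D^\circ=\big(\operatorname{diag}\{g'(U_j)\}X^\perp J^0,\ Z^{(2)\perp}\big).
$$

Whenever $E|D^\circ-D|^2\to0$, either matrix can be used in (9). Their Lemma 3 in effect asserts that this always holds, but Example 2 shows otherwise.

The next result removes the bias without orthogonality or undersmoothing. It is not needed for Theorem 1 or Corollary 1.

**Theorem 2** *Assume* (2), *Conditions* (A1)–(A5) *and the smooth design condition* (A7). *Then $|b|=O(N^{1-2r})$, and* (8) *holds. If also $\kappa=1$, or $V^{-1}$ is a linear combination of the $\Lambda_k$ with constant coefficients, then $S=\Sigma^{-1}$ and* (9) *holds.*

## 4 Counterexamples

In all four examples the link is the identity, $A=I$, the knots are equally spaced, and $\varepsilon$ is normal and independent of the covariates. Each example satisfies (A1)–(A5) as well as Conditions (C1)–(C5) of MHT.

*Example 1 (bias)* Let $m=\kappa=p=d=1$, $d_1=0$ and $q=r=2$. Let $U$ be uniform on $[0,1]$ and $g(u)=u^2$. Let $Z$ be an independent symmetric random sign plus

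$$
\sum_{v\ge1}v^{-2}\cos(2\pi2^vU).
$$

Take $N+1=2^\ell$ of order $n^{1/5}$, so that (2) holds. Each stage solves a square system of affine equations, whose root lies in the neighborhood by Lemma 2 and (16) below. Thus both local and global minimization give the least squares coefficient of $Z$.

Here $\perp$ is the ordinary least squares residual. With $x$ the fractional part of $2^\ell U$,

$$
f^{0\perp}=4^{-\ell}(x^2-x+1/6)=\frac{4^{-\ell}}{\pi^2}\sum_{k\ge1}\frac{\cos(2\pi k2^\ell U)}{k^2}.
$$

Indeed, this function differs from $U^2$ by a linear spline and is orthogonal to linear functions on every knot interval. Hence

$$
b=EZf^{0\perp}\ge \frac{4^{-\ell}}{2\pi^2\ell^2},\qquad \sqrt n\,b\to\infty.
$$

Also $\dot\psi=\Psi=ED^2\to1$, because the cosine series in $Z$ is continuous in $U$. By (7), $\sqrt n(\hat\theta-\theta^0)\to\infty$ in probability. The published theorem therefore fails, with or without the missing inverse.

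*Example 2 (order of projection)* Let $m=\kappa=d=d_1=1$ and $p=2$. Let $X=(x_1,x_2)^{\mathrm T}$ consist of two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Then $X^{\mathrm T}\beta$ is uniform on $[-1,1]$ for every unit vector $\beta$. Take $\beta^0=(1,0)^{\mathrm T}$, $g(u)=u^2$, $\alpha_1(\cdot)=0$ and $q\ge3$, so that $b=0$. Let $Z=\operatorname{sign}(x_2)$, and let $T$ be uniform and independent of $X$.

By symmetry, $G=2x_1x_2$ is orthogonal to $\mathcal F$, while $x_2^\perp=x_2-Z/2$. Thus $D=2x_1x_2$ and $D^\circ=2x_1(x_2-Z/2)$. Since $Ex_1^2x_2^2=1/15$ and $Ex_1^2|x_2|=1/8$,

$$
ED^2=\frac4{15},\qquad E(D^\circ)^2=4\Big(\frac1{15}-\frac18+\frac1{12}\Big)=\frac1{10}.
$$

The limiting variance is $15/4$. The published formula gives $10$, even after the inverse is restored.

*Example 3 (first-stage effect)* Let $m=\kappa=2$, $p=d=1$, $d_1=0$ and $g=0$, so that $b=0$. Take

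$$
V=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad M_2=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
$$

Let $U_1,U_2$ be independent uniform variables. Independently of them, let $Z$ equal $(1,-1)^{\mathrm T}$, $(1,1)^{\mathrm T}$ or $(-1,-1)^{\mathrm T}$ with probabilities $1/2$, $1/4$ and $1/4$. Then $EZZ^{\mathrm T}=I$ and $EZ=(1/2,-1/2)^{\mathrm T}$.

To check the condition on $\Xi$, apply two splines $f_1,f_2$ entrywise to $(U_1,U_2)$. The mean of $f_1+M_2f_2$ controls the means of both splines. Its first entry has variance $\operatorname{var}(f_1+2f_2)+\operatorname{var}(f_2)$, which controls both variances. So $\Xi$ is uniformly positive definite.

Constants and centered splines decouple in $\Xi$ and $\Omega$. On constants, the first stage is generalized least squares, which here averages the two measurements. Hence $D=D^\circ=Z$ and

$$
\dot\psi=\binom23,\qquad \Psi=\begin{pmatrix}2&4\\4&10\end{pmatrix},\qquad \Sigma^{-1}=\frac25,\qquad \zeta=\frac{Z^{\mathrm T}(4I-M_2)\varepsilon}{5}+\frac{\varepsilon_1+\varepsilon_2}{20}.
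$$

It follows that $S=2/5-3/400\ne\Sigma^{-1}$.

*Example 4 (global minimization)* Take $X$ as in Example 2, with $m=\kappa=1$, $d=0$, $q\ge3$, $g(u)=u$ and $\beta^0=(1,1)^{\mathrm T}/\sqrt2$. Drop the constraints (3).

By (10) below, with probability tending to one, every knot interval contains a number of indices of order $n/N$, simultaneously for all $\beta$. Almost surely no three sample points are collinear, so the spline design has full rank for all $\beta$. The mean squared residual $E_n\{Y-\hat\eta(\theta)\}^2$ is then differentiable, with derivative $-2E_n\psi(\theta)$.

Since $E(Y\mid X^{\mathrm T}\beta)=(\beta^{\mathrm T}\beta^0)X^{\mathrm T}\beta$ is a spline, the mean squared residual converges for each $\theta$ to

$$
1+\{1-(\beta^{\mathrm T}\beta^0)^2\}/3.
$$

This limit is larger at $\theta=-1/\sqrt2$ than at $-0.9$ or at $0$. With probability tending to one there is therefore a stationary point in $(-0.9,0)$. The QIF vanishes there, so that point is a global minimizer, although $\theta^0=1/\sqrt2$.

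## 5 Discussion

One expansion of the joint score determines the local behavior of the profile QIF estimator over the whole knot range (2). It also shows what the published conclusion leaves out: the bias $b$ and the first-stage term $L\Phi\Omega^-\phi^0$. The latter vanishes for a single basis matrix or a correctly specified correlation family. In other cases, standard errors should be based on $S$.

The result is local, and we do not provide a rule for selecting among distant minimizers. We also do not claim that the moment and boundedness conditions are the weakest possible. The penalized estimators of MHT are not examined here.

## Appendix

Throughout, $|\cdot|$ is the Euclidean or operator norm, and $c,C$ are positive constants. We write $x\lesssim y$ if $x\le O_p(1)\,y$, where the factor depends neither on $\omega\in\mathcal N$ nor on the test vectors involved. The symbols $O_p$ and $o_p$ are uniform in the same sense. Put

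$$
e=1+|\varepsilon|,\quad \|F\|_n^2=E_ne^2|F|^2,\quad h=\omega-(\theta^0,\gamma^0),\quad \tau=|h|+\delta,\quad \rho=f^0-Q\gamma^0.
$$

Then $N\tau\to0$ uniformly on $\mathcal N$, and $|\rho|\le CN^{-r}$. We abbreviate $\eta=\eta(\omega)$. The joint design and its target are

$$
R(\omega)=\partial\eta/\partial\omega^{\mathrm T}=(G(\omega),Q(\theta)),\qquad R=(G,Q).
$$

### Regularity conditions

- **(A1)** The covariates are bounded. The $U_j$ are supported on a compact interval $S_U$ and the $T_j$ on a compact interval $S_T$, with densities bounded away from zero and infinity there. The knots are nonrandom, with spacings between $c/N$ and $C/N$.
- **(A2)** The functions $g$ and $\alpha_l(\cdot)$ are $C^r$ for an integer $r\ge2$, and $q\ge r$.
- **(A3)** $E(|\varepsilon|^4\mid\mathcal C)\le C$ and $V\ge cI$. Within a fixed distance of $\eta^0$, the functions $\mu$, $\Delta$ and $A^{-1/2}$ are $C^2$ in $\eta$, with values and first two derivatives bounded by $C$. Also $K_1\ge cI$.
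- **(A4)** The conditional second moment matrix of $(1,Z_j^{(1)\mathrm T})^{\mathrm T}$ given $(U_j,T_j)$ is at least $cI$.
- **(A5)** The matrices $\Xi$, $\Psi$ and $\dot\psi^{\mathrm T}\dot\psi$ are at least $cI$.

Conditions (A2) and (A4) are those of MHT. Conditions (A1) and (A3), and the conditioning on all of $\mathcal C$ in (1), add requirements that they do not list.

The bound on $\Xi$ is used in their proof but does not follow from their conditions. For example, with the identity link, $A=I$ and $M_2=I+\mathbf 1\mathbf 1^{\mathrm T}$, the two moments generated by the constant spline are proportional.

The last two conditions are used only for Corollary 1 and Theorem 2, respectively.

- **(A6)** There is a matrix $F_*$, whose columns lie in $\mathcal F$ and have $C^{r-1}$ component functions, such that $E(G-F_*)^{\mathrm T}K_kf=0$ for all $f\in\mathcal F$ and all $k$.
- **(A7)** The vector $\mathcal V=(U_j,T_j)_{j\le m}$ has a density $\pi$, and $\pi(v)E(w_1w_2w_3\mid\mathcal V=v)$ is $C^{r-1}$ on $(S_U\times S_T)^m$. Here $w_1$ is any entry of $(1,Z^{(1)})$, $w_2$ is any entry of some $K_k$ or $E(s_k^0s_l^{0\mathrm T}\mid\mathcal C)$, and $w_3$ is any entry of $(1,Z^{(1)},G)$.

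For $\kappa=1$, Condition (A6) says only that the weighted projection of $G$ on $\mathcal F$ is smooth.

### Proofs of Theorem 1 and Corollary 1

We use three standard facts.

**(F1)** For either scaled basis, $c|a|^2\le\int(B^{\mathrm T}a)^2\le C|a|^2$ (DeVore and Lorentz 1993, Theorem 5.4.2).

**(F2)** A $C^s$ function with $1\le s\le q$ lies within $O(N^{-s})$ of the spline space in supremum norm (de Boor 2001, Chap. XII).

**(F3)** For independent copies of $(\xi,x)\in\mathbb R\times\mathbb R^p$, with the supremum taken over half-spaces $\mathsf H$,

$$
E\sup_{\mathsf H}\big|(E_n-E)\,\xi\,1\{x\in\mathsf H\}\big|^2\le C_p\,E\xi^2/n. \tag{10}
$$

This is the maximal inequality for a VC class with envelope $|\xi|$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

By (F1), (A1) and (A4), the eigenvalues of $EQ^{\mathrm T}Q$ are bounded away from zero and infinity. By (A3), so are those of the first block of $\Omega$. With (A5), it follows that $\Omega^{\mathrm T}\Xi^{-1}\Omega\ge cI$, that the nonrandom matrices of Sect. 3.3 are bounded, and that $E|F^\perp|^2\le CE|F|^2$ for vectors $F$. Since $f^{0\perp}=\rho^\perp$, we obtain $|b|=O(N^{-r})$.

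We next record that splines are local. For the $\nu$th spline coefficient, let $\chi_\nu$ indicate that some $U_j$ (or $T_j$, as appropriate) lies within $1/N$ of the support of its B-spline. Then $\sum_\nu\chi_\nu\le C$ and $E\chi_\nu\le C/N$.

The averages $E_ne^2\chi_\nu$ have means at most $C/N$, and their variances sum to $O(1/n)=o(N^{-2})$. Their maximum is therefore $O_p(1/N)$. For a coefficient vector $a$, put $\bar a=(N\sum_\nu a_\nu^2\chi_\nu)^{1/2}$. For large $n$ we have $|X_j^{\mathrm T}\beta-U_j|\le1/N$ on $\mathcal N$, so

$$
|Q(\theta)a|\le C\bar a,\qquad |\partial_\theta Q(\theta)a|\le CN\bar a,\qquad \bar a\le\sqrt N|a|,\qquad \|\bar a\|_n\lesssim|a|. \tag{11}
$$

In particular, $|R|\le C\sqrt N$ and $\|Rv\|_n\lesssim|v|$.

**Lemma 1** *Under* (2) *and* (A1)–(A3), *uniformly on $\mathcal N$:*

(i) $|R(\omega)|\le C\sqrt N$ *and* $\|\{R(\omega)-R\}v\|_n\lesssim N\tau|v|$;

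(ii) $\|\eta-\eta^0-(Rh-\rho)\|_n\lesssim N\tau^2$, $\ \|\eta-\eta^0\|_n\lesssim\tau$ *and* $|\eta-\eta^0|\le C\sqrt N\tau$;

(iii) $|E_n\{\partial_\theta Q(\theta)\}^{\mathrm T}s_k^0|\lesssim N\delta$ *and* $|E_n\{R(\omega)-R\}^{\mathrm T}s_k^0|\lesssim N\tau^2+(nN)^{-1/2}$.

*Proof* Write $g_a$ for the index spline determined by a coefficient vector $a$, and extend $g$ to a $C^r$ function on $\mathbb R$. On each knot interval, $g_{\gamma^0}$ is within $CN^{-r}$ of a Taylor polynomial of $g$ of degree $r-1$. Equivalence of norms on polynomials gives $|g_{\gamma^0}'-g'|\le CN^{1-r}$, and $|g_{\gamma^0}''|\le C$ between knots. Both bounds hold up to distance $1/N$ from $S_U$.

With $a=\gamma-\gamma^0$ and any coefficient vector $v$, (11) now gives

$$
|G(\omega)-G|\le C(N\bar a+N^{1-r}+|h|),\qquad |\{Q(\theta)-Q\}v|\le CN|h|\bar v.
$$

This proves (i). Since $\eta(\theta^0,\gamma^0)=\eta^0-\rho$, integrating (i) along the segment from $(\theta^0,\gamma^0)$ to $\omega$ proves (ii).

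For (iii), let $\xi$ be the $j$th entry of $s_k^0$ times an entry of $X_j$. Then $E(\xi\mid\mathcal C)=0$. For each knot interval $\mathsf I$, set

$$
W_{\mathsf I}=\sup_{\mathsf H}|E_n\,\xi\,1\{U_j\in\mathsf I,\ X_j\in\mathsf H\}|.
$$

Summing (10) over the intervals gives $\sum_{\mathsf I}W_{\mathsf I}^2=O_p(1/n)$.

Let $\|f\|_{\mathsf I}$ be the supremum norm plus the total variation of $f$ on the $1/N$-enlargement $[u_0,u_1]$ of $\mathsf I$. On that interval, a right-continuous $f$ of bounded variation satisfies $f(u)=f(u_0)+\int_{(u_0,u_1]}1\{u\ge v\}\,df(v)$. Therefore

$$
|E_n\,\xi\,1\{U_j\in\mathsf I\}f(X_j^{\mathrm T}\beta)|\le W_{\mathsf I}\|f\|_{\mathsf I}. \tag{12}
$$

We apply (12) twice, summing over $\mathsf I$ by the Cauchy–Schwarz inequality. First, $\sum_{\mathsf I}\|g_a'\|_{\mathsf I}^2\le CN^3|a|^2$ for every $a$, so

$$
|E_n\,\xi\,g_a'(X_j^{\mathrm T}\beta)|\lesssim N^{3/2}n^{-1/2}|a|\le N\delta|a|.
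$$

This is the first bound in (iii). Integrating it in $\theta$ bounds the $Q$ block of the second expression by $O_p(N\delta|h|)$.

Second, subtract from both $g_{\gamma^0}'$ and $g'$ the value of $g'$ at a point of $\mathsf I$. Each difference has $\|\cdot\|_{\mathsf I}\le C/N$, since any jumps are $O(N^{1-r})$. Using (12) at $\beta$ and at $\beta^0$ gives

$$
|E_n\,\xi\,\{g_{\gamma^0}'(X_j^{\mathrm T}\beta)-g'(U_j)\}|\lesssim(nN)^{-1/2}.
$$

As $g_\gamma'=g_{\gamma-\gamma^0}'+g_{\gamma^0}'$, the last two displays bound the $G$ block, apart from the change from $J^0$ to $J(\theta)$. That change contributes $O_p(|h|n^{-1/2})$, because $E_n\xi g'(U_j)=O_p(n^{-1/2})$. □

**Lemma 2** *Under* (2) *and* (A1)–(A3), *let $y_k=R(\omega)^{\mathrm T}s_k(\eta)$, $y_k^0=R^{\mathrm T}s_k^0$, $\phi_n=E_n\phi(\omega)$ and $\Xi_n=E_n\phi(\omega)\phi(\omega)^{\mathrm T}$. Uniformly on $\mathcal N$:*

(i) $E_ny_k=E_ny_k^0-ER^{\mathrm T}K_k(Rh-\rho)+O_p\{N\tau^2+(nN)^{-1/2}\}$, *and* $|E_ny_k|\lesssim\tau$;

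(ii) $E_ny_ky_l^{\mathrm T}=Ey_k^0y_l^{0\mathrm T}+O_p(N\tau)$;

(iii) $\partial_\omega\phi_n=-(EQ^{\mathrm T}K_kR)_k+O_p(N\tau)$;

(iv) *in unit directions, $\partial_\omega\partial_\gamma\phi_n$ and $\partial_\omega\Xi_n$ are $O_p(N)$, and $\partial_\omega\partial_\gamma\Xi_n$ is $O_p(N^2)$.*

*Proof* By Lemma 1(ii), $\eta$ is uniformly close to $\eta^0$. Hence $s_k$ and its first two derivatives are bounded by $Ce$. Also $E\{s_k'(\eta^0)\mid\mathcal C\}=-K_k$.

Since $|R|\le C\sqrt N$, Chebyshev's inequality in the Frobenius norm shows the following.

- The averages of $R^{\mathrm T}s_k'(\eta^0)R$ and $y_k^0y_l^{0\mathrm T}$ are within $O_p(N/\sqrt n)=O_p(N\delta)$ of their means.
- The average of $R^{\mathrm T}s_k'(\eta^0)\rho$ is within $O_p(\delta^2)$ of its mean.
- $|E_ny_k^0|\lesssim\delta$.

(i) Decompose

$$
y_k=R^{\mathrm T}s_k(\eta)+\{R(\omega)-R\}^{\mathrm T}s_k^0+\{R(\omega)-R\}^{\mathrm T}\{s_k(\eta)-s_k^0\}.
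$$

Lemma 1(iii) bounds the average of the second term. By Lemma 1(i), (ii) and Cauchy–Schwarz, the third has average $O_p(N\tau^2)$.

In the first term, expand $s_k$ at $\eta^0$. The quadratic remainder averages to $O_p(\sqrt N\tau^2)$. Replacing $\eta-\eta^0$ by $Rh-\rho$ in the linear term costs $O_p(N\tau^2)$. The Chebyshev bounds then give (i).

(ii) For a unit vector $v$,

$$
|v^{\mathrm T}(y_k-y_k^0)|\le Ce\big[\,|\{R(\omega)-R\}v|+\sqrt N|\eta-\eta^0|\,\big].
$$

The empirical root mean square of this quantity is $O_p(N\tau)$, and that of $v^{\mathrm T}y_k^0$ is $O_p(1)$. Cauchy–Schwarz and the first Chebyshev bound give (ii).

(iii) The $k$th block of the derivative is

$$
E_n\{\partial_\omega Q(\theta)\}^{\mathrm T}s_k(\eta)+E_nQ(\theta)^{\mathrm T}s_k'(\eta)R(\omega).
$$

The first term is $O_p(N\delta+N\|\eta-\eta^0\|_n)=O_p(N\tau)$, by Lemma 1(iii) and (11). In the second, replace the three factors in turn by $Q$, $s_k'(\eta^0)$ and $R$. Each replacement costs $O_p(N\tau)$ by Lemma 1(i), (ii). The first Chebyshev bound finishes the argument.

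(iv) Let $y=\{Q(\theta)a\}^{\mathrm T}s_k(\eta)$ with $|a|=1$. Let $\partial$ be a unit directional derivative in $\omega$, and let $\partial'$ be the derivative in a unit direction $v$ of $\gamma$. Then $\partial'y=\{Q(\theta)a\}^{\mathrm T}s_k'(\eta)Q(\theta)v$. By (11) and Lemma 1(i),

$$
|y|\le Ce\bar a,\qquad |\partial y|\le CNe\bar a,\qquad |\partial\partial'y|\le CNe\bar a\bar v\le CN^{3/2}e\bar a.
$$

Apply these bounds to $y$ and to products of two such variables, and use $\|\bar a\|_n,\|\bar v\|_n\lesssim1$. □

*Proof of Theorem 1* Write $x=\theta-\theta^0$.

*Step I: the first stage.* Let $F_n=\frac12\phi_n^{\mathrm T}\Xi_n^{-1}\phi_n$. The vector $\phi$ consists of the $Q$ blocks of the $y_k$. Lemma 2 and (A5) thus give $|\phi_n|\lesssim\tau$ and $\Xi_n^{-1}=\Xi^{-1}+O_p(N\tau)$. They also give $\partial_\omega\Xi_n^{-1}=O_p(N)$ and $\partial_\omega\partial_\gamma\Xi_n^{-1}=O_p(N^2)$. By the product rule and $N\tau\to0$,

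$$
\partial_\gamma F_n=-\Omega^{\mathrm T}\Xi^{-1}\phi_n+O_p(N\tau^2), \tag{13}
$$

$$
\partial_\omega\partial_\gamma F_n=\Omega^{\mathrm T}\Xi^{-1}\Omega\,(\Pi G,\ I)+O_p(N\tau). \tag{14}
$$

By (14), with probability tending to one, $F_n$ is uniformly strongly convex in $\gamma$ on $\mathcal N$. By (13), its gradient at $\gamma^0$ is $O_p(|x|+\delta)$. So the minimizer is unique, and $|\tilde\gamma(\theta)-\gamma^0|\lesssim|x|+\delta=o(c_n)$. In particular, it is interior.

At $\omega=(\theta,\tilde\gamma(\theta))$ we therefore have $\tau\lesssim|x|+\delta$. By (2) and $Na_n\to0$,

$$
N\tau^2+(nN)^{-1/2}=o_p(|x|+n^{-1/2}).
$$

Implicit differentiation with (14) gives the first relation below. Setting (13) to zero and inserting Lemma 2(i) gives the second:

$$
\partial\tilde\gamma/\partial\theta^{\mathrm T}=-\Pi G+O_p(N\tau),\qquad \Pi(Rh-\rho)=\Omega^-E_n\phi^0+o_p(|x|+n^{-1/2}). \tag{15}
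$$

*Step II: the profile score.* By the chain rule, the $k$th block of $\psi(\theta)$ is $(I,(\partial\tilde\gamma/\partial\theta^{\mathrm T})^{\mathrm T})\,y_k$. Replacing the derivative by $-\Pi G$ changes its average by $O_p(N\tau^2)$. Since $(I,-(\Pi G)^{\mathrm T})R^{\mathrm T}=D^{\mathrm T}$, Lemma 2(i) yields

$$
E_n\psi(\theta)=E_n\psi^0-\big(ED^{\mathrm T}K_k(Rh-\rho)\big)_k+o_p(|x|+n^{-1/2}).
$$

By (5), $Rh-\rho=Dx-f^{0\perp}+Q\,\Pi(Rh-\rho)$. Substituting (15), we obtain

$$
E_n\psi(\theta)=z-\dot\psi x+o_p(|x|+n^{-1/2}),\qquad z=E_n(\psi^0-\Phi\Omega^-\phi^0)+b. \tag{16}
$$

In the same way, Lemma 2(ii) gives $E_n\psi(\theta)\psi(\theta)^{\mathrm T}=\Psi+o_p(1)$.

*Step III: the second stage.* Let $\nu_n=n^{-1/2}+|b|$, which is $o(a_n)$. The average in $z$ is centered and its summands have bounded variance, so $z=O_p(\nu_n)$. By Step II, uniformly in $|x|\le a_n$,

$$
\mathcal Q\{\psi(\theta)\}^{1/2}=|\Psi^{-1/2}(z-\dot\psi x)|+o_p(|x|+\nu_n).
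$$

Compare the values at $\hat x=\hat\theta-\theta^0$ and at $0$. By (A5), this gives $\hat x=O_p(\nu_n)$, so $\hat\theta$ is interior with probability tending to one.

Next compare the values at $\hat x$ and at $Lz$, which is feasible with probability tending to one. The identity

$$
|\Psi^{-1/2}(z-\dot\psi x)|^2=|\Psi^{-1/2}(z-\dot\psi Lz)|^2+(x-Lz)^{\mathrm T}\Sigma(x-Lz)
$$

gives $|\hat x-Lz|^2=o_p(\nu_n^2)$. This is (7).

*Step IV: normality.* By (6), $\zeta=H^{\mathrm T}\varepsilon$ for a matrix $H$ depending only on $\mathcal C$, with $|H|\le C\sqrt N$ and $E|H|^2\le C$. Replacing $\varepsilon$ by $\Delta G$ turns $s_k^0$ into $K_kG$. Hence

$$
EH^{\mathrm T}\Delta G=L\{(ED^{\mathrm T}K_kG)_k-\Phi\,\Pi G\}=L\dot\psi=I.
$$

As $\Delta G$ is bounded, Cauchy–Schwarz gives $E|Hv|^2\ge c$ for unit vectors $v$. By (A3), $cI\le S\le CI$.

Finally, $E\zeta=0$ and $E|\zeta|^4\le CN=o(n)$. Lyapunov's theorem gives $\sqrt n\,S^{-1/2}E_n\zeta\to N(0,I)$, and (8) follows from (7). □

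*Proof of Corollary 1* By (A6), $\Pi(G-F_*)=0$, so $D=(G-F_*)+F_*^\perp$. By (F2), $F_*^\perp$ has root mean square $O(N^{1-r})$. Both $f^{0\perp}$ and the columns of $Q$ lie in $\mathcal F$, so only $F_*^\perp$ contributes to $b$ and $\Phi$. Thus $|b|=O(N^{1-2r})=o(n^{-1/2})$ and $|\Phi|=O(N^{1-r})$. It follows that $S=L\Psi L^{\mathrm T}+o(1)=\Sigma^{-1}+o(1)$, and (8) gives (9). □

### Proof of Theorem 2

Identify $\mathcal F$ with the $L^2$ space of its component functions. For $x=(\lambda_1,\dots,\lambda_\kappa,f)\in\mathcal F^{\kappa+1}$, define a bounded symmetric operator $\mathcal A$ by

$$
\langle\mathcal Ax,x\rangle=E\Big(\sum_k\lambda_k^{\mathrm T}s_k^0\Big)^2+2\sum_kE\lambda_k^{\mathrm T}K_kf.
$$

On splines, this form has the matrix

$$
\begin{pmatrix}\Xi&\Omega\\\Omega^{\mathrm T}&0\end{pmatrix},
$$

whose inverse is bounded uniformly in $N$. By (F1), $\|\mathcal Ax\|\ge c\|x\|$ for splines, and by density for all $x$. So $\mathcal A$ is invertible. The same matrix bound gives, for each $x$, a unique spline $x_N$ such that $\mathcal A(x-x_N)$ is orthogonal to all splines. It satisfies $\|x-x_N\|\le C\operatorname{dist}(x,\text{splines})$.

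We claim that $\mathcal A^{-1}$ preserves $C^{r-1}$. Separate the terms of the form according to whether their two component functions are evaluated at the same coordinate of $\mathcal V$. By (A7), this gives $\mathcal A=\mathcal M+\mathcal K$, where $\mathcal M$ multiplies by $C^{r-1}$ matrix functions and $\mathcal K$ has $C^{r-1}$ integral kernels. In particular, $\mathcal K$ is compact.

The matrices of $\mathcal M$ are nonsingular at every point. Otherwise, unit vectors concentrating at a singular point in a null direction would tend weakly to zero and satisfy $\mathcal Ax\to0$. The claim now follows from $x=\mathcal M^{-1}(\mathcal Ax-\mathcal Kx)$.

For a random vector $F$, let $y_F$ represent the functional $x\mapsto\sum_kE\lambda_k^{\mathrm T}K_kF$. Solving the block system shows that the last component of $(\mathcal A^{-1}y_F)_N$ is $Q\,\Pi F$. We use this twice.

First let $F$ be a column of $G$. By (A7), $y_F$ is $C^{r-1}$, and hence so is the last component $f_*$ of $\mathcal A^{-1}y_F$. By (F2), the corresponding column of $D$ differs from $F-f_*$ by $O(N^{1-r})$ in root mean square.

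Second, $\mathcal A^{-1}y_{f^0}$ equals $x=(0,\dots,0,f^0)$. Thus $x-x_N$ has norm $O(N^{-r})$ and last component $f^{0\perp}$.

Now let $\mathcal Aw$ represent the functional $(\lambda,f)\mapsto E(F-f_*)^{\mathrm T}K_kf$. By (A7) and the claim, $w$ is $C^{r-1}$. Therefore

$$
E(F-f_*)^{\mathrm T}K_kf^{0\perp}=\langle\mathcal Aw,x-x_N\rangle=\langle w-w_N,\mathcal A(x-x_N)\rangle=O(N^{1-2r}).
$$

Replacing $F-f_*$ by the column of $D$ costs $O(N^{1-r}N^{-r})$. Hence $|b|=O(N^{1-2r})=o(n^{-1/2})$, and (8) follows from Theorem 1.

For the last assertion it suffices to show $L\Phi=0$. Note that $\Pi D=0$. If $\kappa=1$, then $\Omega^-$ is invertible, so $\Phi=0$.

If $V^{-1}=\sum_kt_k\Lambda_k$ with constants $t_k$, then $\Omega=\Xi(t\otimes I)$ and $\dot\psi=\Psi(t\otimes I)$. The equation $\Pi D=0$ becomes $\sum_kt_kEQ^{\mathrm T}K_kD=0$. Consequently $L\Phi=\Sigma^{-1}\sum_kt_kED^{\mathrm T}K_kQ=0$. □
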